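\documentclass[aps,prd,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\D}{\overline{D}}
\newcommand{\Tbar}[1]{\overline{\Delta T_{H_{#1}}}}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\E}{\text{E}}
\newcommand{\N}{\text{N}}

\begin{document}

\title{A Short Proof of the Gaussian Approximation in the CL$_s$ Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian CL$_s$ method rests on a theorem of Qian, Tan, Ling, Nakajima and Zhang. For large data sets, the difference $\Delta T$ between the minimized Chi-squares of two non-nested hypotheses equals its Asimov value plus a Gaussian fluctuation, up to a remainder that is bounded in probability. We give a short proof that never examines the fitted nuisance parameters. The observed fluctuation is moved onto the Asimov best fit of the wrong hypothesis. The fact that a Chi-square is non-negative then bounds all that can be gained by refitting. The argument treats nonlinear models, fixed and shrinking signals, and the Pearson, Poisson and Neyman statistics together. It uses the regularity of the model through a single inequality, which we also show to be necessary for a fixed pair of hypotheses.
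\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A search for new physics that finds no signal is usually reported as an excluded region in a parameter space, such as the $(\sin^22\theta,|\Delta m^2|)$ plane of a sterile neutrino. In the CL$_s$ approach~\cite{Junk,Read}, each point of that space defines a hypothesis $H_1$, which is compared with the Standard Model $H_0$ through
\begin{equation}\label{eq:DT}
\Delta T(x)=T^{\min}_{H_1}(x)-T^{\min}_{H_0}(x)\,.
\end{equation}
Here $x$ is the vector of bin counts, and $T^{\min}_H$ is a Chi-square minimized over the nuisance parameters of $H$. Simulating the distribution of $\Delta T$ at every point is costly, so an analytic approximation is valuable.

Qian, Tan, Ling, Nakajima and Zhang~\cite{Qian} established such an approximation. Suppose that $H_0$ is correct and that the counts $X=(N_1,\dots,N_n)$ have large means $\mu^0$. Let $\nu^0$ be the prediction of $H_1$ that best fits the Asimov data set~\cite{Cowan} $x=\mu^0$, and let $\D=\Delta T(\mu^0)$. For the Pearson Chi-square, their main result is
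\begin{equation}\label{eq:target}
\Delta T(X)=\D+2\sum_i\frac{\mu^0_i-\nu^0_i}{\nu^0_i}\,(N_i-\mu^0_i)+O_p(1)\,,
\end{equation}
where the sum is asymptotically Gaussian with variance $4\D+4\sum_i(\mu_i^0-\nu_i^0)^3/(\nu_i^0)^2$. If the two spectra differ by a small fraction, this gives the rule $\Delta T\sim\N(\D,4\D)$. They extend the rule to three other forms of the Chi-square and to penalty terms.

The purpose of this paper is to prove all of this more simply. The correct hypothesis is easy to handle, because its minimized Chi-square lies between $0$ and the Chi-square of the true model, which is $O_p(1)$. Our observation is that the wrong hypothesis can be handled by the same trivial bound, applied to an artificial data set that fluctuates around $\nu^0$. The key step is the short calculation in Eq.~\eqref{eq:key}. The rest is Taylor's formula and the Gaussian limit of Poisson counts. Nothing is imported from Ref.~\cite{Qian} or from the asymptotic theory of estimators.

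Sec.~\ref{sec:review} reviews the earlier derivations, and Sec.~\ref{sec:DT} contains the proof. Sec.~\ref{sec:CLs} applies the result to the CL$_s$ value, and Sec.~\ref{sec:example} works out an example. A discussion and a summary follow in Secs.~\ref{sec:discussion} and~\ref{sec:summary}. The one lemma that the proof needs is in Appendix~\ref{app:lemma}. The other two appendices concern the scope of the conditions.

\section{Earlier Approaches to the Distribution of $\Delta T$}\label{sec:review}

Short derivations of the Gaussian rule are known from studies of the neutrino mass ordering~\cite{Qian12,CEZ,Blennow,CE}. They take Gaussian data with fixed variances, and predictions that are either fixed or linearized in the nuisance parameters. Each fit is then an orthogonal projection. These simplifications are not made in Eq.~\eqref{eq:target}.

For nonlinear models, the usual approach goes through the fitted parameter $\hat\zeta$ of the wrong hypothesis. Ref.~\cite{Qian} argues that $\hat\zeta$ converges, takes its rate from White~\cite{White}, and linearizes the equations that define it. The resulting matrix formula is inserted into the residuals, where an orthogonality relation removes it again. The statistical literature on non-nested tests, from Cox~\cite{Cox} to Vuong~\cite{Vuong}, likewise builds on the asymptotics of estimators. Its closest results are those of Vuong and Wang~\cite{VW} for Chi-square statistics, and of Ref.~\cite{JG} for general divergences. Ref.~\cite{GKM} gives a recent treatment of how the fit depends on the data.

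General results on perturbed minimization offer two shorter routes. The envelope theorem and the delta method~\cite{Shapiro} give the Gaussian limit for a fixed alternative, but with a remainder $o_p(\sqrt m)$ for data size $m$, which is weaker than Eq.~\eqref{eq:target}. The remainder $O_p(1)$ can be reached through a growth condition~\cite{BS}. One shows that the Asimov Chi-square grows quadratically, confines $\hat\zeta$ to a region where the perturbation is Lipschitz, deduces the rate of $\hat\zeta$, and substitutes it back.

The last route is the closest to ours. We keep its first step and replace the others by an identity. This is possible when the growth is expressed as a Pythagorean inequality. Such inequalities are familiar from Bregman~\cite{Bregman} and Csisz\'ar~\cite{Csiszar}, and a version with a constant was used for non-convex least squares by Liang, Rakhlin and Sridharan~\cite{LRS}. The affine property P2 below is also a standard feature of Bregman divergences. What we add is the shifted data set of Eq.~\eqref{eq:y}, which we have not seen used for this problem.

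\section{The $\Delta T$ Statistic and Its Gaussian Limit}\label{sec:DT}

\subsection{Two properties of the Chi-square functions}

For data $x$ and a prediction $\lambda$, both with $n$ positive components, write
\begin{equation}\label{eq:T}
T(x,\lambda)=\sum_{i=1}^n\lambda_i\,\phi(x_i/\lambda_i)\,,
\end{equation}
with $\phi$ taken from Table~\ref{tab:T}. In each case $\phi(1)=\phi'(1)=0$, $\phi''(1)=2$ and $\phi''>0$. The fourth version in Ref.~\cite{Qian}, based on the Gaussian likelihood, is treated in Remark~2 below.

\begin{table}[h]
\begin{tabular}{|l|c|c|c|}
\hline
Version & $\phi(r)$ & Contribution of one bin & $k$\\
\hline
Pearson & $(r-1)^2$ & $x^2/\lambda+\lambda-2x$ & $2$\\
Poisson & $2(1-r+r\log r)$ & $-2x\log\lambda+2\lambda+2(x\log x-x)$ & $1$\\
Neyman & $(r-1)^2/r$ & $\lambda^2/x-2\lambda+x$ & $-1$\\
\hline
\end{tabular}
\caption{Three versions of $T$. The only term that contains both $x$ and $\lambda$ is proportional to $x^k$.}
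\label{tab:T}
\end{table}

Let $x^k$ stand for $(x_1^k,\dots,x_n^k)$. Two properties can be read off the table.
\begin{enumerate}
\item[P1.] $T(x,\lambda)\ge0$, and $T(\lambda,\lambda)=0$.
\item[P2.] For any two predictions, $T(x,\lambda)-T(x,\lambda')$ is an affine function of $x^k$.
\end{enumerate}

\subsection{The distribution of $\Delta T(X)$ for large data size}

\subsubsection{Notation and conditions}

Let $m$ be the data size, for example the exposure. The number of bins is fixed. The hypotheses $H_0$ and $H_1$ predict positive mean counts $\mu(\eta)$ and $\nu(\zeta)=m\tau(\zeta)$, where $\eta$ and $\zeta$ are nuisance parameters. Thus
\[
T^{\min}_{H_0}(x)=\min_\eta T(x,\mu(\eta))\,,\qquad T^{\min}_{H_1}(x)=\min_\zeta T(x,\nu(\zeta))\,.
\]
We take $H_0$ to be correct. The $N_i$ are then independent Poisson variables, and their mean $\mu^0=m\pi^0$ is one of the $\mu(\eta)$.\footnote{A minimum that is not attained is read as an infimum. We write $Y=O_p(a_m)$ if $Y/a_m$ is bounded in probability as $m\to\infty$. Events whose probability tends to zero, such as an empty bin, do not affect these statements.} Let $\zeta^0$ minimize $t(\zeta)=T(\pi^0,\tau(\zeta))$, and put
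\[
\tau^0=\tau(\zeta^0)\,,\qquad\nu^0=m\tau^0\,,\qquad r_i=\mu^0_i/\nu^0_i\,,\qquad\D=\Delta T(\mu^0)=T(\mu^0,\nu^0)\,.
\]

We use the three conditions of Ref.~\cite{Qian} in the following explicit form.
\begin{enumerate}
\item[CD1.] The fit of $H_1$ to the Asimov data is regular. The parameter space contains a ball $B$ centered at $\zeta^0$ on which $\tau$ is twice continuously differentiable, with $\tau_i$, $1/\tau_i$ and the first two derivatives of $\tau_i$ bounded. For some $h,\gamma>0$, the Hessian of $t$ is at least $hI$ on $B$, and $t\ge t(\zeta^0)+\gamma$ outside $B$.
\item[CD2.] The data size is large: $m\to\infty$, with $\pi^0_i$ and $1/\pi^0_i$ bounded.
\item[CD3.] The two spectra are close: $\epsilon=\max_i|r_i-1|$ is small.
\end{enumerate}
CD1 spells out the regularity that Ref.~\cite{Qian} uses in its appendix and through Ref.~\cite{White}; see Appendix~\ref{app:CD1}. The hypotheses may change with $m$, provided that the constants in CD1 and CD2 do not. No rate is imposed on $\pi^0-\tau^0$ beyond $O(1)$, so we work under the general assumption [A0] of Ref.~\cite{Qian}. CD3 serves only to simplify the variance.

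By Lemma~\ref{lem:pyth} in Appendix~\ref{app:lemma}, CD1 and CD2 give a constant $c>0$, independent of $m$, such that
\begin{equation}\label{eq:pyth}
T(\mu^0,\nu)\ \ge\ T(\mu^0,\nu^0)+c\,T(\nu^0,\nu)\qquad\text{for every prediction $\nu$ of $H_1$.}
\end{equation}
This is the Pythagorean inequality. It involves no random quantity.

\subsubsection{Derivation of the approximation}\label{sec:proof}

\emph{A fixed prediction.} Suppose that $a_i$ and $\lambda_i$ lie between two positive multiples of $m$, and that $x=a+O_p(\sqrt m)$. Taylor's formula in each bin gives
\begin{equation}\label{eq:taylor}
T(x,\lambda)=T(a,\lambda)+\sum_i\phi'(a_i/\lambda_i)(x_i-a_i)+O_p(1)\,,
\end{equation}
because the remainder is $\sum_i\phi''(\xi_i)(x_i-a_i)^2/(2\lambda_i)$ with $\xi_i$ between $a_i/\lambda_i$ and $x_i/\lambda_i$. In particular, $T(x,a)=O_p(1)$.

\emph{The correct hypothesis.} Since $X=\mu^0+O_p(\sqrt m)$,
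\begin{equation}\label{eq:H0}
0\le T^{\min}_{H_0}(X)\le T(X,\mu^0)=O_p(1)\,.
\end{equation}

\emph{The wrong hypothesis.} Move the observed fluctuation from $\mu^0$ to $\nu^0$ and magnify it by $1/c$. That is, define a data set $y$ by
\begin{equation}\label{eq:y}
y^k-(\nu^0)^k=\frac1c\left[X^k-(\mu^0)^k\right].
\end{equation}
Then $(y_i/\nu^0_i)^k=1+r_i^k[(N_i/\mu^0_i)^k-1]/c=1+O_p(m^{-1/2})$. So a positive solution $y$ exists with probability tending to one, and $y=\nu^0+O_p(\sqrt m)$.

Take any prediction $\nu$ of $H_1$, and let $G(x)=T(x,\nu)-T(x,\nu^0)$. By P2 and Eq.~\eqref{eq:y}, $G(X)-G(\mu^0)=c\,[G(y)-G(\nu^0)]$. Therefore
\begin{equation}\label{eq:key}
G(X)=\underbrace{G(\mu^0)-c\,G(\nu^0)}_{\ge0\text{ by Eq.~\eqref{eq:pyth}}}+\underbrace{c\,T(y,\nu)}_{\ge0\text{ by P1}}-\,c\,T(y,\nu^0)\ \ge\ -c\,T(y,\nu^0)\,.
\end{equation}
The right side does not depend on $\nu$. Minimizing over $\nu$, and noting that $\nu^0$ is one of the candidates, we get
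\begin{equation}\label{eq:H1}
0\le T(X,\nu^0)-T^{\min}_{H_1}(X)\le c\,T(y,\nu^0)=O_p(1)\,.
\end{equation}

\emph{The Gaussian limit.} Eqs.~\eqref{eq:H0} and~\eqref{eq:H1} remove both minimizations: $\Delta T(X)=T(X,\nu^0)+O_p(1)$. Eq.~\eqref{eq:taylor} with $a=\mu^0$ and $\lambda=\nu^0$ now yields
\begin{equation}\label{eq:main}
\Delta T(X)=\D+S+O_p(1)\,,\qquad S=\sum_iw_i(N_i-\mu^0_i)\,,\qquad w_i=\phi'(r_i)\,.
\end{equation}
The sum $S$ has mean zero and variance $V=\sum_i\mu^0_iw_i^2$. If $V=0$, then $S=0$. Otherwise $|w_j|/\sqrt V\le(\mu_j^0)^{-1/2}$, so for each real $u$,
\[
\log\E\,e^{\mathrm{i}uS/\sqrt V}=\sum_j\mu^0_j\Big(e^{\mathrm{i}uw_j/\sqrt V}-1-\frac{\mathrm{i}uw_j}{\sqrt V}\Big)=-\frac{u^2}{2}+O(m^{-1/2})\,.
\]
Hence $S/\sqrt V\to\N(0,1)$ in distribution, however the weights depend on $m$.

For the Pearson version, $w_i=2(r_i-1)$, so Eq.~\eqref{eq:main} is Eq.~\eqref{eq:target}. Its variance is
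\begin{equation}\label{eq:VP}
V=4\sum_i\nu^0_i\,r_i(r_i-1)^2=4\D+4ms\,,\qquad s=\sum_i\frac{(\pi^0_i-\tau^0_i)^3}{(\tau^0_i)^2}\,.
\end{equation}
This completes the proof of the main result of Ref.~\cite{Qian}.

\medskip
\noindent\textbf{Remarks on Eq.~\eqref{eq:main} and its consequences}

\begin{enumerate}
\item \emph{The variance.} Let $\rho(r)=r\phi'(r)^2/[4\phi(r)]$. Since $\phi$ has a double zero at $1$ with $\phi''(1)=2$, $\rho$ extends to a smooth positive function with $\rho(1)=1$. We have
\[
V=4\sum_i\nu^0_i\phi(r_i)\rho(r_i)\,,\qquad\D=\sum_i\nu^0_i\phi(r_i)\,.
\]
So $V/(4\D)$ is a weighted average of the $\rho(r_i)$. It is bounded away from zero and infinity, and it equals $1+O(\epsilon)$.

\item \emph{The Gaussian likelihood.} This version is $\tilde T(x,\lambda)=T(x,\lambda)+\sum_i\log(\lambda_i/x_i)$, where $T$ is the Pearson version. With $x_*=\min_ix_i$,
\[
\frac{x_i}{\lambda_i}+\frac{\lambda_i}{x_i}=2+\frac{(x_i-\lambda_i)^2}{\lambda_ix_i}\le2+\frac{T}{x_*}\,,\qquad\text{so}\qquad|\tilde T-T|\le n\log\Big(2+\frac T{x_*}\Big)\,.
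\]
For $x_*\ge n$, both $T+n\log(2+T/x_*)$ and $T-n\log(2+T/x_*)$ increase with $T$. The same bound therefore relates $\tilde T^{\min}_H$ to $T^{\min}_H$, for either hypothesis. Now $T^{\min}_H/x_*$ is $O_p(1)$ at $x=X$ and $O(1)$ at $x=\mu^0$. So the logarithm changes $\Delta T(X)$ by $O_p(1)$ and $\D$ by $O(1)$, and Eq.~\eqref{eq:main} holds with the Pearson $S$. The conditions are those of the Pearson version.

\item \emph{Penalty terms.} As in Ref.~\cite{Qian}, a penalty is regarded as an auxiliary measurement whose size grows with $m$. If the measurement is a count, it is one more bin. If it is Gaussian, scale it as $N_i\sim\N(\mu^0_i,\sigma_i^2)$ with $\sigma_i^2$ proportional to $m$, and add $(x_i-\lambda_i)^2/\sigma_i^2$ to $T$. This term satisfies P1 and P2 with $k=1$ in that coordinate, and needs no positivity. Its Taylor remainder is $(x_i-a_i)^2/\sigma_i^2=O_p(1)$, so Lemma~\ref{lem:pyth} and the derivation carry over. Its weight is $w_i=2(\mu^0_i-\nu^0_i)/\sigma_i^2$. It adds an independent Gaussian term to $S$, and adds to $V$ exactly four times what it adds to $\D$. Only the counting bins enter $s$ and $\epsilon$.

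\item \emph{The case where $H_1$ is correct.} Exchanging the two hypotheses changes the sign of $\Delta T$ and nothing else.
\end{enumerate}

We collect what has been shown. Let $\Tbar{j}$ be the value of $\Delta T$ on the Asimov data set of $H_j$, and let $\Phi$ be the standard Gaussian distribution function.

\begin{theorem}
Let $H_j$ be correct, with $j=0$ or $1$. Assume CD1 for the other hypothesis, and CD2. Define $S$, $V$, $s$ and $\epsilon$ as above, with $H_j$ in the role of $H_0$. The following holds for all four versions of $T$, with or without penalty terms.
\begin{enumerate}
\item[(a)] $\Delta T(X)=\Tbar{j}+(-1)^jS+O_p(1)$. If $V>0$, then $S/\sqrt V\to\N(0,1)$ in distribution. For the Pearson version, $V=4|\Tbar{j}|+4ms$.
\item[(b)] If $|\Tbar{j}|\to\infty$, then $(\Delta T(X)-\Tbar{j})/\sqrt V\to\N(0,1)$ in distribution, and
\begin{equation}\label{eq:final}
\sup_z\left|\Prob\big(\Delta T(X)\le z\big)-\Phi\left(\frac{z-\Tbar{j}}{2\sqrt{|\Tbar{j}|}}\right)\right|=O(\epsilon)+o(1)\,.
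\end{equation}
Under CD3, therefore, $\Delta T(X)$ is approximately $\N(\Tbar{j},4|\Tbar{j}|)$.
\end{enumerate}
\end{theorem}

Part (b) follows from part (a) and Remark~1. The variance $V$ tends to infinity, so the remainder is negligible relative to $\sqrt V$. Convergence to a continuous distribution function is uniform. Finally, changing the scale of a Gaussian by a factor $1+O(\epsilon)$ changes its distribution function by $O(\epsilon)$.

\section{The CL$_s$ Value in the Gaussian Limit}\label{sec:CLs}

For observed data $x$, let $1-p_j$ be the probability under $H_j$ that $\Delta T(X)$ exceeds $\Delta T(x)$. Applying Eq.~\eqref{eq:final} to both hypotheses gives the formula of the Gaussian CL$_s$ method,
\begin{equation}
{\rm CL}_s=\frac{1-p_1}{1-p_0}\approx\frac{\Phi(z_1)}{\Phi(z_0)}\,,\qquad z_j=\frac{\Tbar{j}-\Delta T(x)}{2\sqrt{|\Tbar{j}|}}\,.
\end{equation}
The numerator and the denominator each have an absolute error $O(\epsilon)+o(1)$, uniformly in $x$. So does their ratio, wherever the denominator stays away from zero.

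\section{An Example: Disappearance with a Free Normalization}\label{sec:example}

Consider a sterile neutrino search that uses the Pearson Chi-square and leaves the flux normalization free. Then $\nu_i(\zeta)=\zeta a_i$ with $\zeta>0$, where $a_i>0$ is the oscillated spectrum at the tested point $(\sin^22\theta,|\Delta m^2|)$. Put $A=\sum_ia_i$, and define $\zeta^0>0$ by $A(\zeta^0)^2=\sum_i(\mu^0_i)^2/a_i$. We find $T(\mu^0,\nu(\zeta))=A[(\zeta^0)^2/\zeta+\zeta]-2\sum_i\mu^0_i$, and hence
\[
T(\mu^0,\nu(\zeta))-T(\mu^0,\nu^0)=\frac{A(\zeta-\zeta^0)^2}{\zeta}=T(\nu^0,\nu(\zeta))\,.
\]
So Eq.~\eqref{eq:pyth} holds with $c=1$ at every tested point. The shifted data are given by $y_i^2=(\nu^0_i)^2+N_i^2-(\mu^0_i)^2$. Whenever these numbers are positive, Eq.~\eqref{eq:H1} and $|y_i-\nu^0_i|\le|y_i^2-(\nu^0_i)^2|/\nu^0_i$ give the finite-sample bound
\[
0\le T(X,\nu^0)-T^{\min}_{H_1}(X)\le\sum_i\frac{[N_i^2-(\mu^0_i)^2]^2}{(\nu^0_i)^3}\,.
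\]

\section{Discussion}\label{sec:discussion}

Part (b) of the theorem assumes that $|\Tbar{j}|\to\infty$. This is automatic for a fixed pair of hypotheses with $\tau^0\ne\pi^0$, and it holds more generally when $\sqrt m\,|\pi^0-\tau^0|\to\infty$. Ref.~\cite{Qian} uses it tacitly in discarding the $O_p(1)$ term, and it cannot be dropped. For example, take two bins with $\mu(\eta)=(m\eta,m)$, true value $\eta=1$, and $\nu(\zeta)=(m+\sqrt m,m\zeta)$. Conditions CD1--CD3 hold, and $\D\to1$. But the Pearson $\Delta T$ converges in distribution to $(Z_1-1)^2-Z_2^2$, where $Z_1$ and $Z_2$ are independent standard Gaussians. This limit has variance $8$, not $4$. For bounded $\D$, the Gaussian rule needs a further condition, such as a matching dependence of the two hypotheses on the nuisance parameters~\cite{CEZ,Blennow}.

The proof asks nothing of the correct hypothesis except that it contain the true spectrum. Of the wrong hypothesis it uses only Eq.~\eqref{eq:pyth} and the bounds on $\tau^0$. The theorem therefore also covers non-smooth models, redundant parameters and best fits on a boundary, whenever these two requirements are met. Appendix~\ref{app:converse} shows that, for a fixed pair of hypotheses, Eq.~\eqref{eq:main} in turn implies Eq.~\eqref{eq:pyth}. In that setting, no other choice of regularity conditions can give the expansion in a case that our argument misses.

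\section{Summary}\label{sec:summary}

We have given a short proof of the theorem behind the Gaussian CL$_s$ method. A difference of two Chi-squares is affine in a power of the data, so the statistical fluctuation can be moved onto the Asimov best fit of the wrong hypothesis. Non-negativity then shows that refitting the nuisance parameters gains only $O_p(1)$. What remains of $\Delta T$ is its Asimov value and a weighted sum of independent Poisson fluctuations.

\appendix

\section{The Pythagorean inequality}\label{app:lemma}

\begin{lemma}\label{lem:pyth}
Under CD1 and CD2, Eq.~\eqref{eq:pyth} holds with a constant $c>0$ that does not depend on $m$.
\end{lemma}

\begin{proof}
Let $G(x)=T(x,\tau(\zeta))-T(x,\tau^0)$, and put
\[
f=G(\pi^0)=t(\zeta)-t(\zeta^0)\,,\qquad g=G(\tau^0)=T(\tau^0,\tau(\zeta))\,.
\]
After division by $m$, the claim is $f\ge cg$.

As functions of $\zeta$, both $f$ and $g$ are non-negative and vanish at $\zeta^0$, so their gradients vanish there. On $B$, the bounds in CD1 make the Hessian of $g$ at most $LI$ for a constant $L>0$. Hence $f\ge\frac h2|\zeta-\zeta^0|^2\ge\frac hLg$ on $B$.

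Outside $B$ we have $f\ge\gamma$. Choose a constant $\alpha\in(0,1)$ with $\alpha(\tau^0_i)^k\le\frac12(\pi^0_i)^k$ for all $i$, and define $\omega$ by $(\pi^0)^k=\alpha(\tau^0)^k+(1-\alpha)\omega^k$. The $\omega_i$ are bounded away from zero and infinity, so $T(\omega,\tau^0)\le K$ for a constant $K$. By P2 and P1,
\[
f=\alpha g+(1-\alpha)G(\omega)\ge\alpha g-K\ge\alpha g-Kf/\gamma\,.
\]
The lemma follows with $c=\min\{h/L,\ \alpha\gamma/(\gamma+K)\}$.
\end{proof}

\section{Standard situations in which CD1 holds}\label{app:CD1}

Take a fixed pair of hypotheses with $\tau$ positive and twice continuously differentiable. Suppose that $t$ has a unique minimum, at an interior point where the Hessian is positive definite. The local bounds of CD1 then hold on a small open ball $B$, of radius $R$ say. If the parameter space is compact, as in Ref.~\cite{White}, the gap $\gamma$ exists by continuity. If instead $t$ is convex, as in the appendix of Ref.~\cite{Qian}, then $t$ increases along rays from $\zeta^0$, and $\gamma=hR^2/2$ will do.

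For a shrinking signal, let the parameter space be compact. Suppose that $\pi^0$ and $\tau$ converge as $m\to\infty$, the latter uniformly with two derivatives, to a pair of the above kind with minimizer $\zeta^*$. Choose $R$, $h$ and $\gamma$ so that the limiting $t$ has Hessian at least $2hI$ within distance $2R$ of $\zeta^*$, and exceeds its minimum by at least $2\gamma$ beyond distance $R/2$. For large $m$, uniform convergence puts $\zeta^0$ within $R/2$ of $\zeta^*$. It also gives CD1, with constants $h$ and $\gamma$, on the ball of radius $R$ about $\zeta^0$.

\section{Necessity of the Pythagorean inequality}\label{app:converse}

\begin{lemma}
Let $T$ be one of the versions in Table~\ref{tab:T}. Let $\pi^0$ and $\tau(\cdot)$ be independent of $m$, and let $\zeta^0$ minimize $t$. No regularity is assumed. If Eq.~\eqref{eq:main} holds, then Eq.~\eqref{eq:pyth} holds for some $c>0$.
\end{lemma}

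\begin{proof}
By Eqs.~\eqref{eq:taylor} and~\eqref{eq:H0}, Eq.~\eqref{eq:main} implies $T(X,\nu^0)-T^{\min}_{H_1}(X)=O_p(1)$. Suppose that no $c$ exists. In the notation of Lemma~\ref{lem:pyth}, there are then predictions $\tau^{(l)}$ with $g_l>0$ and $f_l/g_l\to0$. By P2,
\[
G_l(x)=f_l+b_l\cdot\big[x^k-(\pi^0)^k\big]\,,
\]
where $b_l$ has components $v(\tau^{(l)}_i)-v(\tau^0_i)$, and $v(\lambda)$ is $1/\lambda$, $-2\log\lambda$ or $\lambda^2$ in the three versions.

Setting $x=\tau^0$ gives $g_l\le f_l+O(|b_l|)$, so $g_l=O(|b_l|)$. The function $v$ is strictly monotone with non-zero derivative. For small $|b_l|$ we therefore also have $|\tau^{(l)}-\tau^0|=O(|b_l|)$ and $g_l=O(|b_l|^2)$. Together these give $f_l\le e_l|b_l|\min(1,|b_l|)$ for some positive $e_l\to0$.

Choose $\sqrt{m_l}=e_l^{-1/2}/\min(1,|b_l|)$. Then $m_l\to\infty$, $\sqrt{m_l}\,|b_l|\to\infty$ and $\sqrt{m_l}\,f_l/|b_l|\to0$. At data size $m_l$,
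\[
\frac{m_l\,G_l(X/m_l)}{\sqrt{m_l}\,|b_l|}=o(1)+\frac{b_l}{|b_l|}\cdot\sqrt{m_l}\,\big[(X/m_l)^k-(\pi^0)^k\big]\,.
\]
Pass to a subsequence along which $b_l/|b_l|$ converges. By the central limit theorem and the delta method, the right side tends to a centered Gaussian with positive variance. So for every $M$, the probability that $-m_lG_l(X/m_l)>M$ tends to $1/2$. But $-m_lG_l(X/m_l)\le T(X,\nu^0)-T^{\min}_{H_1}(X)=O_p(1)$, a contradiction.
\end{proof}

\end{document}
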